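# Binary Center-Surround Networks with $k$ Hidden Nodes and at Least $\log^6 k$ Inputs: The VC Dimension to Within $1+o(1)$ Points per Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Vapnik-Chervonenkis (VC) dimension of networks with $n$ inputs, $W$ weights, and one hidden layer of $k$ discrete neurons, where $k\to\infty$ and $n\ge\log^6k$. For binary center-surround neurons and a linear output node, the VC dimension is $W(\log k+\log\log k+\Delta)$ with $\log e-o(1)\le\Delta\le\log e+1+o(1)$. Thus the $W\log\log k$ term produced by counting arguments is really present. Up to $O(W\log\log\log k)$, the same two terms are correct for linear-output networks of threshold, binary radial basis function, or ternary center-surround neurons. With a parity output node we determine the VC dimension up to $o(W)$: we find $\Delta=\log e+o(1)$ for threshold neurons and $\Delta=\log e+1+o(1)$ for binary center-surround neurons. Finally, a network whose hidden and output nodes are all binary center-surround neurons shatters at least $W/4$ more points than the threshold network with the same connections, for large $k$ in this range.

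# 1 Introduction

Upper bounds on the VC dimension of networks of discrete neurons come from counting. One multiplies the numbers of ways in which the individual neurons can respond to $m$ points and compares the product with $2^m$ (Cover, 1968; Baum and Haussler, 1989; Mitchison and Durbin, 1989). For one hidden layer of $k$ neurons with sufficiently many inputs, this allows $\log k+\log\log k+O(1)$ points per weight. The argument counts different hidden responses as though they always gave different network outputs, so one might expect it to be wasteful.

The order of magnitude is known to be right. Superlinear lower bounds for threshold networks are due to Sakurai (1993) and Maass (1994), and Csikós et al. (2019) obtain $\Omega(nk\log k)$ even for unions of $k$ halfspaces in $\mathbb R^n$, $n\ge4$. For a related quantity, the capacity of a parity machine on random data, the nonrigorous replica calculation of Barkai et al. (1990) agrees with counting to leading order.

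The closest earlier work is that of Schmitt (2002) on neurons with local receptive fields. For $k\le 2^{n/2}$ binary center-surround receptive field (CSRF) neurons and a linear output node, he places the VC dimension between $(W/5)\log(k/4)$ and $2W\log((4k+2)/\ln2)$. His construction gives more than the stated constant. Taking $2^q\approx k/\log k$ in his Theorem 2 yields
$$W(\log k-\log\log k-O(1))$$
for $n\ge\log^2k$. This settles the first term for these networks but leaves even the sign of the second open. Schmitt also raises the possibility that local receptive field neurons cooperate more effectively than other neurons, and notes that the known bounds are too loose to decide this.

Here we determine how far these bounds can be improved, with enough precision to compare neuron types. Write the VC dimension as
$$W(\log k+\log\log k+\Delta).$$
For $k\to\infty$ and $n\ge\log^6k$ we prove the following bounds on $\Delta$, each up to $o(1)$.

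| Hidden nodes | Output node | Lower bound | Upper bound |
|---|---|---|---|
| binary CSRF | linear | $\log e$ | $\log e+1$ |
| binary CSRF | binary CSRF | $\log e+\log1.19$ | $\log e+1$ |
| binary CSRF | parity | $\log e+1$ | $\log e+1$ |
| threshold or binary RBF | parity | $\log e$ | $\log e$ |
| threshold or binary RBF | linear | $-O(\log\log\log k)$ | $\log e$ |
| ternary CSRF | linear | $-O(\log\log\log k)$ | $\log e+1$ |

The upper bounds are the classical count, evaluated carefully. The contribution is the column of lower bounds. It fixes the second-order term in every row and the third-order term in both parity rows. It also separates center-surround from threshold neurons. With parity output, the second boundary of a receptive field is worth asymptotically one point per weight. We know of no earlier lower bound that reaches the second-order term of the count for any of these networks.

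As in the constructions of Sakurai and Schmitt, we shatter the product of a set in general position with a set of unit vectors. Schmitt assigns each group of points to one neuron, which stores one labeling. Here a neuron stores an arrangement of the group on a line and selects a movable window from it, and several neurons jointly produce each labeling. The choice of neurons supplies the term $\log k$, and the window positions supply $\log\log k$. To show that the available combinations suffice, we use a second moment argument. It is truncated by information content, as is customary in random coding (see, e.g., Han and Verdú, 1993). Exceptional points are handled with thin slabs, following Baum (1988).

Section 2 gives the definitions. Section 3 proves a covering theorem for windows, from which Section 4 derives the lower bounds. Section 5 contains the upper bounds and the comparison of neuron types, and Section 6 states what remains open. An appendix verifies some elementary probability estimates.

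# 2 Definitions

## 2.1 Networks of Discrete Neurons

A *binary CSRF neuron* with center $c$ and radii $0<a<b$ outputs 1 if $a\le\|x-c\|\le b$, and 0 otherwise. A *ternary CSRF neuron* differs by giving output $-1$ when $\|x-c\|<a$. A *binary radial basis function (RBF) neuron* computes the indicator of a closed ball, and a *threshold neuron* that of a closed halfspace. A neuron *fires* if it outputs 1.

A network has $n$ inputs, $k$ hidden nodes of one type, and an output node that reads the hidden nodes. A *linear* output node compares a weighted sum with a threshold. A *parity* output node returns the number of firing hidden nodes modulo 2. We also allow a binary CSRF neuron as output node. In all cases the number of parameters is $W=nk+O(k)$.

**Lemma 1.** *Let $S\subseteq\mathbb R^n$ be finite, $A$ an affine function, and $f>0$. On $S$, the indicator of $-f<A\le0$ is computed by a binary CSRF neuron. The indicator of $A\le0$ is computed by a threshold neuron, by a binary RBF neuron, and by a ternary CSRF neuron.*

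*Proof.* Move the bounding hyperplanes slightly, preserving the indicator on $S$, so that they avoid $S$. After a further small perturbation, the linear part $w$ of $A$ is nonzero. As $t\to\infty$,
$$\frac{\|x+tw\|^2-t^2\|w\|^2}{2t}\longrightarrow w\cdot x$$
uniformly on $S$. Hence, for large $t$, suitable spheres about $-tw$ cut $S$ as the hyperplanes do. For the ternary neuron, choose an inner ball that contains no point of $S$. $\square$

## 2.2 VC Dimension and Notation

A network *shatters* $S$ if it can compute every labeling $S\to\{0,1\}$. Its *VC dimension* is the largest size of a shattered set. We write $[q]=\{1,\dots,q\}$, and take $\log$ and the entropy $H$ to base 2. Put
$$\lambda=\log k,\qquad L=\lceil(\log\lambda)^2\rceil .$$
Throughout, $k$ is sufficiently large and $n\ge\lambda^6$. Asymptotic notation refers to $k\to\infty$ and is uniform in $n$. Every fixed power of $L$ is $\lambda^{o(1)}$.

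**Definition 1.** *The* excess *of a network $\mathcal N$ is*
$$\Delta(\mathcal N)=\frac{\operatorname{VCdim}(\mathcal N)}{nk}-\lambda-\log\lambda .$$

All our networks have VC dimension $O(nk\lambda)$. Replacing $nk$ by $W$ therefore changes the excess by only $O(\lambda/n)=o(1)$.

We use the inequality of Hoeffding (1963): a sum of $N$ independent variables with values in $[0,B]$ deviates from its mean by at least $z$ in a given direction with probability at most $\exp(-2z^2/(NB^2))$.

# 3 Covering Binary Words by Windows

## 3.1 Rulers and Designs

Let $q$ be an integer with $L\lambda/2\le q\le2L\lambda$. A *ruler* is a map $\rho:[q]\to[0,1]$. The *window* at position $u$ is one of the following:

- *two-sided*, $I(u)=(u-f,u]$ for a fixed width $f$, in which case we put $\sigma=2$;
- *one-sided*, $I(u)=[0,u]$, in which case we put $\sigma=1$.

Its *ends* are $u$ and, in the two-sided case, $u-f$. Let $\varphi$ be a $\{0,1\}$-valued function on the nonnegative integers.

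**Definition 2.** *Rulers $\rho_1,\dots,\rho_L$* produce *the word $y\in\{0,1\}^q$ at $\theta\in[0,1]^L$ if*
$$y_b=\varphi\big(|\{t:\rho_t(b)\in I(\theta_t)\}|\big)\qquad\text{for all }b\in[q].$$

We use five *designs*. Each specifies the windows, the function $\varphi$, a set $\Theta$ of position vectors, and two numbers $\kappa$ and $v$. Put $\eta=L^{-1/4}$.

| Design | $\sigma$ | $\varphi(N)=1$ iff | $f$ | $\Theta$ | $\kappa$ | $v$ |
|---|---|---|---|---|---|---|
| 1 | 2 | $N\ge1$ | $1-2^{-1/L}$ | $[f,1]^L$ | $1/2$ | $1-f$ |
| 2 | 2 | $N\in\{1,2\}$ | $f_*$ | $[f,1]^L$ | $0.595$ | $1-f$ |
| 3 | 2 | $N$ odd | $\eta$ | $[f,1]^L$ | $1$ | $1-f$ |
| 4 | 1 | $N$ odd | – | $[\eta,1-\eta]^L$ | $1$ | $1-2\eta$ |
| 5 | 1 | $N\ge1$ | – | $\Theta_*$ | $1/2$ | $L^{-6}$ |

Here $f_*\le0.79/L$ is a solution of $\Pr(\mathrm{Bin}(L,f_*)\in\{1,2\})=1/2$. The set $\Theta_*$ consists of the vectors with coordinates $\theta_t=1-2^{-x_t}$, where
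$$|x_t-1/L|\le L^{-4}\ \text{ for all }t,\qquad \Big|\sum_tx_t-1\Big|\le1/q .$$
In every design, $\varphi(0)=0$ and $\varphi(1)=1$.

Let $U_1,\dots,U_L$ be independent and uniform on $[0,1]$. For $\theta\in\Theta$, let $X_t$ be the indicator of $U_t\in I(\theta_t)$. Write $X_T=(X_t)_{t\in T}$ and $Y_\theta=\varphi(\sum_tX_t)$. An index $t$ is *pivotal* if changing $X_t$ changes $Y_\theta$. This event depends only on the other indicators. Put $\delta=q^{-1/2}$.

**Lemma 2.** *The number $f_*$ exists. Each design has $\operatorname{vol}\Theta\ge v^L$, and the following hold for every $\theta\in\Theta$.*

1. *$|\Pr(Y_\theta=1)-1/2|\le1/q$, and each $X_t$ takes each of its two values with probability at least $1/(2L)$.*
2. *Each index is pivotal with probability at least $\kappa$.*
3. *$H(Y_\theta\mid X_T)\ge1-|T|/L+L^{-2}$ for every nonempty proper subset $T$ of $[L]$.*
4. *If $\theta'\in\Theta$ and $\|\theta-\theta'\|_\infty>\delta$, then $\Pr(Y_{\theta'}\ne z\mid Y_\theta=z)\ge\delta/10$ for $z=0,1$.*

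The proof is in the appendix.

## 3.2 The Covering Theorem

Fix a design and a constant $\gamma\in(0,1)$. From now on let
$$q=\big\lfloor L\big(\lambda+\log\lambda+\log(e\sigma\kappa v)-\gamma\big)\big\rfloor. \tag{1}$$
Then $q=(1+o(1))L\lambda$ and $k\le2^{q/L}\le6k\lambda$.

**Theorem 3.** *For every finite list of words in $\{0,1\}^q$ there is an indexed family of at most $(1-2/L)k$ rulers with the following property. Apart from at most a fraction $2\lambda^{-10}$ of the entries, each word in the list is produced by $L$ rulers with distinct indices.*

*Proof.* Call a word *balanced* if each symbol occurs at least $(1/2-L^{-3})q$ times. We produce balanced words with random rulers and all other words with a small dictionary.

Fix a balanced word $y$. Take $L$ random rulers, with all values $\rho_t(b)$ independent and uniform. Many nearby position vectors produce the same word. To count them only once, we consider positions from which no window can move left without making an error.

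An *anchoring* $a$ consists of distinct points $b_1,\dots,b_L\in[q]$, called *anchors*, and a choice of one end of each window. It determines a vector $\theta(a)$ by placing the chosen end of window $t$ at $\rho_t(b_t)$. There are at most $(2q)^L$ anchorings. Call $a$ a *solution* if $\theta=\theta(a)$ lies in $\Theta$ and the rulers produce $y$ at $\theta$.

For such a position vector and a point $b$, let $X_T(b)$ record the memberships of $b$ in the windows indexed by $T$, and put
$$\xi_T(b)=-\log\Pr\big(Y_\theta=y_b\mid X_T=X_T(b)\big).$$
A solution is *good* if it has the following three properties.

- *Tight:* for each $t$, the index $t$ is pivotal at $b_t$, and for all $s\ne t$ the value $\rho_s(b_t)$ is more than $\delta$ away from the ends of window $s$.
- *Isolated:* every solution $a'$ satisfies $\|\theta(a')-\theta\|_\infty\le\delta$.
- *Regular:* every nonempty proper $T\subset[L]$ satisfies
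$$\sum_{b\text{ not an anchor}}\xi_T(b)\ge q(1-|T|/L)+q/L^3. \tag{2}$$

**Claim (i).** *Almost surely there is at most one good solution.*

Let $\theta$ and $\theta'$ come from good solutions. By isolation they are within distance $\delta$. Suppose that $\theta'_t<\theta_t$. On passing from $\theta$ to $\theta'$, the anchor $b_t$ of the first solution leaves window $t$ if it was at the closed right end. It enters the window if it was at the open left end. By tightness its other memberships are unchanged, and so its label changes. This is impossible, since both vectors produce $y$.

By symmetry, $\theta=\theta'$. Almost surely, distinct anchorings determine distinct vectors, which proves the claim.

**Claim (ii).** *A good solution exists with probability at least*
$$2^{-q}\big((1-o(1))\sigma\kappa vq\big)^L .$$

Fix an anchoring $a$. The vector $\theta(a)$ has density 1 on $\Theta$. Condition on $\theta(a)=\theta\in\Theta$. This fixes only the $L$ values $\rho_t(b_t)$.

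Let $\epsilon_t=1$ if the right end of window $t$ was chosen, and $\epsilon_t=0$ otherwise. Let $p_t(z,\epsilon)$ be the probability that $t$ is pivotal and that setting $X_t=\epsilon$ gives $Y_\theta=z$. By Lemma 2(2),
$$p_t(0,\epsilon)+p_t(1,\epsilon)\ge\kappa. \tag{3}$$
The anchor $b_t$ has the correct label and meets the tightness conditions with probability at least
$$\max\{0,\;p_t(y_{b_t},\epsilon_t)-4L\delta\}. \tag{4}$$
The non-anchors all have correct labels with probability at least
$$(1/2-1/q)^{q-L}\ge2^{L-q}/10 .$$
Events at different points are independent.

Condition on all these events. The vectors $(\rho_t(b))_{t\in[L]}$ of the non-anchors remain independent, each with the law of $(U_t)_t$ given $Y_\theta=y_b$. We show that isolation and regularity now hold with probability $1-o(1)$.

For isolation, fix another anchoring $a'$ and expose all ruler values at the anchors of $a$ and $a'$. This determines $\theta(a')$. Suppose that it lies in $\Theta$ at distance more than $\delta$ from $\theta$. By Lemma 2(4), $a'$ is then a solution with probability at most $(1-\delta/10)^{q-2L}$. This is $o((2q)^{-L})$, so a union bound over $a'$ suffices.

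For regularity, fix $T$. The variables $\xi_T(b)$ are independent, and by Lemma 2(1) they lie in $[0,L\log(2L)]\subseteq[0,L^2]$. Since $y$ is balanced, each symbol $z$ occurs on at least $(1-3L^{-3})q\Pr(Y_\theta=z)$ non-anchors. The sum in (2) therefore has mean at least
$$(1-3L^{-3})\,q\,H(Y_\theta\mid X_T).$$
By Lemma 2(3), this exceeds the right-hand side of (2) by at least $q/(2L^2)$. Hoeffding's inequality and a union bound over $T$ give failure probability at most $2^L\exp(-q/(2L^8))=o(1)$.

Now keep $\theta$ fixed and sum the product of the bounds (4) over all anchorings, choosing the pairs $(b_t,\epsilon_t)$ one at a time. By (3), each choice contributes a factor of at least
$$\sigma\big((1/2-L^{-3})q-L\big)(\kappa-8L\delta)=(1-o(1))\sigma\kappa q/2 .$$
Integrating over $\Theta$, we find that the expected number of good solutions is at least
$$\tfrac1{20}\,2^{L-q}\,v^L\big((1-o(1))\sigma\kappa q/2\big)^L .$$
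By Claim (i), this expectation equals the probability that a good solution exists. Claim (ii) follows.

**Claim (iii).** *Let $T$ be a nonempty proper subset of $[L]$, and put $u=L-|T|$. Given any values of the rulers in $T$, a good solution exists with probability at most $(2q)^L2^{-qu/L-q/L^3}$.*

Fix an anchoring and also expose all ruler values at its anchors. This determines $\theta$ and, if $\theta\in\Theta$, every $\xi_T(b)$. The non-anchors then all receive correct labels with probability exactly $2^{-\sum_b\xi_T(b)}$. The anchoring can be good only if (2) holds. Summing over anchorings proves the claim.

Now take $K=\lfloor(1-3/L)k\rfloor$ independent random rulers. Let $Z$ count the $L$-element subsets of $[K]$ whose rulers, taken in increasing order, have a good solution for $y$. Since $\binom KL=((1-o(1))ek/L)^L$, Claim (ii) and (1) give
$$\mathbb EZ\ge2^{-q}\big((1-o(1))e\sigma\kappa v\,k\lambda\big)^L\ge2^{(\gamma-o(1))L}\ge\lambda^{10}.$$
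Disjoint subsets give independent events. For overlapping subsets, Claim (iii) and $K\le2^{q/L}$ yield
$$\operatorname{Var}Z\le\mathbb EZ\left(1+\sum_{u=1}^{L-1}\binom LuK^u(2q)^L2^{-qu/L-q/L^3}\right)\le\mathbb EZ\big(1+(4q)^L2^{-q/L^3}\big)\le2\,\mathbb EZ .$$
By Chebyshev's inequality, $\Pr(Z=0)\le2\lambda^{-10}$. Averaging over the list, we can fix $K$ rulers that fail on at most this fraction of its balanced entries.

It remains to treat unbalanced words. Put $\beta=L^{-3}$, and suppose that the symbol $z$ occurs in $y$ fewer than $(1/2-\beta)q$ times. Give $z$ the cost $-\log(1/2-\beta)$ and the other symbol the cost $-\log(1/2+\beta)$. The total cost of $y$ is at most $q$ times the binary entropy of $1/2-\beta$, and hence at most $q(1-\beta^2)$. Each symbol costs at most 2. We can therefore cut $[q]$ into $L$ consecutive, possibly empty, intervals, each of cost at most
$$C=q(1-\beta^2)/L+2 .$$

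For a given interval and a given $z$, the numbers $2^{-\text{cost}}$ sum to 1 over all words on the interval. So at most $2^C$ of these words have cost at most $C$. It follows that the support of every unbalanced word is a disjoint union of $L$ sets from one fixed family, of size at most
$$2q^22^C+1\le k\,\lambda^{O(1)}2^{-q/L^7}\le k/L^2 .$$
For each set in this family, add $L$ copies of the ruler that equals $1/2$ on the set and 1 elsewhere. With all positions equal to $1/2$, these rulers produce every unbalanced word, because $\varphi(0)=0$ and $\varphi(1)=1$. The total number of rulers is at most $K+k/L\le(1-2/L)k$. $\square$

# 4 Lower Bounds for Networks of Discrete Neurons

## 4.1 Networks of Binary CSRF Neurons

**Theorem 4.** *Let $\mathcal N$ have $k$ binary CSRF hidden nodes and $n\ge\log^6k$ inputs. As $k\to\infty$, its excess is at least*

- *(a) $\log e-o(1)$ with a linear output node, even if all output weights are 1;*
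- *(b) $\log(1.19e)-o(1)$ with a binary CSRF output node;*
- *(c) $\log(2e)-o(1)$ with a parity output node.*

*Proof.* We use designs 1, 2, and 3, respectively. The labeling is cut into words of length $q$, Theorem 3 represents these by windows, and the windows are distributed among the neurons. Put
$$R=\lceil\lambda^{7/2}\rceil,\quad\varepsilon=\frac1{L\lambda},\quad d=n-Rq,\quad k_0=\lfloor(1-\varepsilon)k\rfloor,\quad M=\left\lfloor\frac{(1-\varepsilon)k_0d}{RL}\right\rfloor .$$
Since $n\ge\lambda^6$, we have $d\ge(1-\varepsilon)n$.

Let $\mathbf e_{r,b}$, for $r\in[R]$ and $b\in[q]$, be the unit vectors of $\mathbb R^{Rq}$. The set $S\subseteq\mathbb R^n$ consists of the points
$$x_{i,r,b}=(i,i^2,\dots,i^d,\mathbf e_{r,b}),\qquad i\in[M],\ r\in[R],\ b\in[q].$$
Points with the same $i$ form a *fiber*, and points with the same $(i,r)$ form a *block*. We have
$$\frac{|S|}{nk}\ge(1-O(\varepsilon))\frac qL=\lambda+\log\lambda+\log(e\sigma\kappa v)-\gamma-o(1). \tag{5}$$
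In designs 1–3, $v=1-o(1)$. As $\gamma$ is arbitrary, it suffices to shatter $S$.

Every function $P(i)+g(r,b)$, with $P$ a polynomial of degree at most $d$ and $g$ arbitrary, is the restriction to $S$ of an affine function. For $F\subseteq[M]$ with $|F|\le d$, we can prescribe $P$ on $F$ and make $|P|$ arbitrarily large on $[M]\setminus F$. To do so, interpolate on $F$ and add a large multiple of $\prod_{i'\in F}(i-i')$.

In particular, each of the following is the zero set in $S$ of an affine function:

- a union of at most $d$ fibers;
- a set of at most $d$ points with the same $(r,b)$.

We call the indicator of such a set a *selector*. By Lemma 1, one binary CSRF neuron computes it.

Fix a labeling of $S$. It defines $MR$ words of length $q$, one for each block. Apply Theorem 3 to this list. Each block $(i,r)$ whose word is produced issues $L$ *requests*, one for each ruler used. A request records the block, the index of the ruler, and the window position.

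*Distributing the requests.* For each $r$, sort the requests of the blocks $(i,r)$, $i\in[M]$, by ruler index. Cut each class into as few *bundles* of size at most $B=\lceil ML^2/k\rceil$ as possible. Note that $B\le2dL/R$. The number of bundles for this $r$ is at most
$$(1-2/L)k+ML/B\le(1-1/L)k\le k_0 .$$
Assign these bundles to the first $k_0$ neurons by a uniformly random injection, independently for each $r$.

The number of requests received by a neuron is a sum of $R$ independent variables in $[0,B]$. Its mean is at most $RML/k_0\le(1-\varepsilon)d$. It therefore exceeds $d$ with probability at most
$$\exp\left(-\frac{2\varepsilon^2d^2}{RB^2}\right)\le\exp\left(-\frac{\lambda^{3/2}}{2L^4}\right)=o(1/k).$$

Two requests of the same block have different ruler indices and so go to different neurons. Two requests from different blocks of one fiber go to the same neuron with probability $1/k_0$. By Markov's inequality, with probability at least $1/2$, at most $2M(RL)^2/k_0$ fibers have such a collision. Fix an assignment for which this holds and no neuron receives more than $d$ requests.

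Call a fiber *bad* if it has a collision or a word that is not produced. The number of bad fibers is at most
$$M\big(2R\lambda^{-10}+2(RL)^2/k_0\big)\le M\lambda^{-6}.$$
Cancel all requests of bad fibers. Each neuron now serves at most $d$ fibers, with one request from each.

*Setting the parameters.* Let $\rho_{j,r}$ be the ruler of the bundle given to neuron $j$ for the index $r$, or zero if there is none. Define
$$A_j(x_{i,r,b})=P_j(i)+2r+\rho_{j,r}(b).$$
If neuron $j$ has a request from block $(i,r)$ with position $u$, prescribe $P_j(i)=-2r-u$. On all other fibers make $|P_j(i)|>2R+2$. For such a request,
$$A_j(x_{i,r',b})\ \begin{cases}\le-1&\text{if }r'<r,\\ =\rho_{j,r}(b)-u&\text{if }r'=r,\\ \ge1&\text{if }r'>r.\end{cases} \tag{6}$$
On a fiber that neuron $j$ does not serve, $A_j$ has constant sign and $|A_j|>1$.

Let neuron $j$ compute the indicator of $-f<A_j\le0$. By (6), it fires exactly on its requested windows. Write $N(x)$ for the number of requested windows of the block of $x$ that contain $x$. Outside the bad fibers, exactly $N(x)$ neurons fire at $x$, and $\varphi(N(x))$ is the label of $x$. On bad fibers no neuron fires.

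The points of the bad fibers can be partitioned into at most
$$Rq\,(M\lambda^{-6}/d+2)=O(k\lambda^{-5})\le\varepsilon k/4 \tag{7}$$
selector sets, each with a constant label. Use one further neuron for each such set with label 1, and let all remaining neurons be silent on $S$.

At every point of $S$, the label is now $\varphi$ of the number of firing neurons. In design 1 this is computed by a linear output node with weights 1 and threshold $1/2$. In design 2 it is computed by a binary CSRF neuron with center 0 and radii 1 and $\sqrt2$. In design 3 it is the parity. $\square$

## 4.2 Networks of Threshold, Binary RBF, and Ternary CSRF Neurons

A halfspace also fires on many points outside its requested windows. The arrangement of blocks into fibers lets us cancel these contributions with few neurons.

**Theorem 5.** *Let $n\ge\log^6k$ and $k\to\infty$.*

- *(a) A network of $k$ threshold or binary RBF neurons with a parity output node has excess at least $\log e-o(1)$.*
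- *(b) A network of $k$ threshold, binary RBF, or ternary CSRF neurons with a linear output node has excess at least $-O(\log\log\log k)$.*

*Proof.* Use design 4 for (a) and design 5 for (b). Construct $S$, the requests, and the functions $A_j$ as in the proof of Theorem 4. The term $\log(e\sigma\kappa v)$ in (5) is $\log e-o(1)$ in design 4 and $-O(\log L)=-O(\log\log\log k)$ in design 5. So it again suffices to shatter $S$.

For $j\le k_0$, let neuron $j$ compute the indicator of $A_j\le0$. By (6), the number of these neurons firing at $x=x_{i,r,b}$ is
$$c_i+L(R-r)+N(x)$$
if fiber $i$ is not bad, and $c_i$ if it is bad. Here $c_i\in\{0,\dots,k\}$ counts the neurons that fire on fiber $i$ without serving it.

By Lemma 1, a selector is now the difference of two neurons. Each of the at most $\lambda+1$ binary digits of $c_i$, viewed as a function on $S$, is a sum of at most $M/d+1$ selectors. The function $R-r$ is the sum, over $r'\in[R]$, of the indicators of $r<r'$, and each of these needs one neuron. Hence we can subtract $c_i+L(R-r)$ everywhere, using integer output weights and at most
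$$2(\lambda+1)\left(\frac k{RL}+1\right)+R\le\varepsilon k/2$$
further neurons.

The weighted sum is now $N(x)$ outside the bad fibers and $-L(R-r)$ on them. Add the selectors counted in (7), with integer weights chosen so that the sum equals the label on every bad fiber. This takes at most $\varepsilon k/2$ more neurons.

We have obtained an integer combination of at most $k$ neurons that $\varphi$ maps to the required label at every point of $S$. For (b), compare it with $1/2$. For (a), silence the neurons of even weight. The number of firing neurons then has the same parity as the combination. $\square$

# 5 Upper Bounds and a Comparison of Neuron Types

The next theorem is the standard counting argument with its constants retained.

**Theorem 6.** *Let $\mathcal N$ have $k$ hidden nodes and $n\ge\log^6k$ inputs. Let its output node be linear, a binary CSRF neuron, or any fixed Boolean function of the hidden outputs. As $k\to\infty$,*
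$$\Delta(\mathcal N)\le\log(\sigma e)+o(1),$$
*where $\sigma=1$ for threshold and binary RBF hidden nodes, and $\sigma=2$ for binary and ternary CSRF hidden nodes.*

*Proof.* By Sauer's lemma, homogeneous halfspaces in $\mathbb R^D$ induce at most $(es/D)^D$ dichotomies on $s\ge D$ vectors (see Anthony and Bartlett, 1999, Chapter 3).

The output of a CSRF neuron at $x$ is determined by the two conditions $\|x-c\|^2-a^2\ge0$ and $b^2-\|x-c\|^2\ge0$. Both are homogeneous and linear in
$$(1,\ c,\ \|c\|^2-a^2,\ b^2-\|c\|^2)\in\mathbb R^{n+3}.$$
For a ball or a halfspace, one such condition suffices. So on $m\ge nk$ points, each hidden node has at most $(\sigma em/n)^{n+3}$ response patterns. Given the hidden responses, the same count shows that the output node has at most $m^{O(k)}$ patterns.

Suppose that $m=\alpha nk$ points are shattered, where $\alpha\ge1$. Taking logarithms gives
$$\alpha\le\left(1+\frac3n\right)\log(\sigma e\alpha k)+O\left(\frac{\log(\alpha nk)}n\right).$$
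This implies $\alpha=O(\lambda)$, so the inequality simplifies to
$$\alpha\le\lambda+\log\alpha+\log(\sigma e)+o(1).$$
It follows that $\alpha\le(1+o(1))\lambda$, and hence $\log\alpha\le\log\lambda+o(1)$. Substituting this proves the theorem. $\square$

Theorems 4–6 together give the table in the introduction. We record the main consequences in terms of the number of weights.

**Corollary 7.** *Let $n\ge\log^6k$ and $k\to\infty$. The VC dimension $V$ of a network of $k$ binary CSRF neurons with a linear output node satisfies*
$$W\big(\log(ek\log k)-o(1)\big)\le V\le W\big(\log(2ek\log k)+o(1)\big).$$

**Corollary 8.** *Let $n\ge\log^6k$ and $k\to\infty$. With a parity output node, the VC dimension is*
$$W\log(ek\log k)+o(W)$$
*for $k$ threshold or binary RBF neurons, and*
$$W\log(2ek\log k)+o(W)$$
*for $k$ binary CSRF neurons.*

**Corollary 9.** *Let $k$ be sufficiently large and $n\ge\log^6k$. Consider the network whose $k$ hidden nodes and output node are binary CSRF neurons. Its VC dimension exceeds that of the threshold network with the same connections by at least $W/4$.*

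*Proof.* By Theorems 4(b) and 6, the difference is at least $(\log1.19-o(1))W$, and $1.19>2^{1/4}$. $\square$

# 6 Conclusions

For $n\ge\log^6k$ and $k\to\infty$, counting determines the VC dimension of binary CSRF networks to within $1+o(1)$ points per weight. With a parity output node it is exact up to $o(1)$ points per weight, for both center-surround and threshold neurons. These two neuron types agree in the first two terms and differ in the third. This confirms a form of Schmitt's suggestion and shows its size.

Several questions remain open. With a linear output node, we have shown that binary CSRF networks reach the upper bound for threshold networks up to $o(W)$, but not that they exceed it. Their exact additive constant is unknown. We also do not know whether the $\log\log\log k$ loss in Theorem 5(b) is necessary. The exponent 6 has not been optimized.

We make no claim about Gaussian or difference-of-Gaussians networks. Schmitt (2002, Theorem 11) replaces a thin shell of radius $r$ by the unit $1-(\exp((r^2-\|x-c\|^2)/s^2)-1)^2$ with small width $s$. Inside the sphere this expression tends to $-\infty$ rather than 0 as $s\to0$, so that replacement does not transfer our construction.

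# Appendix: Proof of Lemma 2

*Existence of $f_*$.* The probability that $\mathrm{Bin}(L,f)\in\{1,2\}$ is zero at $f=0$. At $f=0.79/L$ it tends to
$$e^{-0.79}(0.79+0.79^2/2)>0.5001 .$$
So $f_*$ exists by continuity. Put $\mu=Lf_*$. Markov's inequality gives $\mu\ge1/2$.

*Volumes.* Only design 5 needs an argument. Choose $x_1,\dots,x_{L-1}$ within $L^{-5}/2$ of $1/L$. Then $x_L$ may range over an interval of length $2/q$. Since $d\theta_t/dx_t\ge1/2$,
$$\operatorname{vol}\Theta_*\ge2^{-L}L^{-5L}/q\ge L^{-6L}.$$

*Property 1.* In designs 1, 2, and 5, all window lengths lie between $1/(2L)$ and $0.8/L$, and the bound on $\Pr(Y_\theta=1)$ follows from the definitions. In designs 3 and 4, the lengths lie in $[\eta,1-\eta]$, so
$$|\mathbb E(-1)^{Y_\theta}|\le(1-2\eta)^L\le\exp(-2L^{3/4})\le1/q .$$

*Property 2.* For parity, every index is always pivotal. In designs 1 and 5, $t$ is pivotal when all other indicators vanish. This has probability $2^{-\sum_{s\ne t}x_s}\ge1/2$, where we put $x_s=1/L$ in design 1.

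In design 2, let $P_j=\Pr(\mathrm{Bin}(L-1,f)=j)$. The probability of being pivotal is
$$P_0+P_2=e^{-\mu}(1+\mu^2/2)+o(1).$$
The main term decreases in $\mu$ and exceeds $0.5954$ at $\mu=0.79$.

*Property 3.* Put $\tau=|T|/L$ and
$$c_T=\mathbb E\Big[\mathbb E\big((-1)^{Y_\theta}\mid X_T\big)^2\Big].$$
The binary entropy of $p$ is at least $4p(1-p)$, so $H(Y_\theta\mid X_T)\ge1-c_T$. It suffices to prove $c_T\le\tau-L^{-2}$. Note that $\tau(1-\tau)\ge1/(2L)$.

In designs 1 and 5, put $Q=2^{-\sum_tx_t}$ and $Q_T=2^{-\sum_{t\in T}x_t}$. Then
$$c_T=1-4Q+4Q^2/Q_T=2^\tau-1+O(L^{-3}).$$
Moreover, $2^\tau-1\le\tau-\tau(1-\tau)/5$, because the right side minus the left is concave on $[0,1]$ and vanishes at both ends. This gives the bound.

In designs 3 and 4, put $u=L-|T|$. Then $c_T\le(1-2\eta)^{2u}$. This expression is convex in $u$, and it is at most $1-u/L-L^{-2}$ at both $u=1$ and $u=L-1$. The same bound therefore holds in between.

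In design 2, expand $(-1)^{Y_\theta}$ in the orthonormal product basis of the $X_t$. Let $w_j$ be the sum of the squared coefficients of degree $j$, so that $\sum_jw_j=1$. By symmetry,
$$c_T=\sum_jw_j\frac{\binom{|T|}j}{\binom Lj}\le w_0+\tau w_1+\tau^2(1-w_1)=w_0+\tau-(1-w_1)\tau(1-\tau).$$
Here $w_0=0$ by the choice of $f_*$, and
$$w_1=4Lf(1-f)(P_0-P_2)^2\le4\mu e^{-2\mu}+o(1)\le2/e+o(1)<3/4 .$$
The bound follows.

*Property 4.* Choose $t$ with $|\theta_t-\theta'_t|>\delta$. The symmetric difference of $I(\theta_t)$ and $I(\theta'_t)$ has measure between $\delta$ and $1-\delta$.

For parity, conditioning on the other $U_s$ gives $\Pr(Y_\theta\ne Y_{\theta'})\ge\delta$. In the remaining designs, the two values differ whenever $U_t$ lies in this symmetric difference and each other $U_s$ avoids both $I(\theta_s)$ and $I(\theta'_s)$. This has probability at least $\delta(1-1.6/L)^{L-1}\ge\delta/6$.

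By Property 1, the probabilities of $(Y_\theta,Y_{\theta'})=(0,1)$ and $(1,0)$ differ by at most $2/q$. Each is therefore at least $\delta/12-1/q$. Dividing by $\Pr(Y_\theta=z)\le1/2+1/q$ gives at least $\delta/10$. $\square$
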